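# Finite-Sample Bounds for Weighted Conformal Tail-Risk Calibration When the Test Point Does Not Carry the Largest Weight

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conformal calibration with fixed weights gives the unseen test point a weight of its own, and existing guarantees require it to be at least the largest calibration weight. Regime-boosted weights for tail-risk forecasting break this requirement. We ask how much weight the test point needs. For exchangeable scores and any fixed weights $w_i$, we prove that $\kappa=\sum w_i^2/\sum w_i$ suffices. Equivalently, the weighted quantile at level $(1-\alpha)(1+1/n_{\rm eff})$, with $n_{\rm eff}$ Kish's effective sample size, is breached with probability at most $\alpha$ and, absent ties, at least $\alpha-1/(n_{\rm eff}+1)$. This is the classical split conformal guarantee with $n$ replaced by $n_{\rm eff}$. It follows from a sharp finite-population form of Lorden's renewal inequality. For no weight vector is a test weight below $2\kappa/5$ valid at all levels. For independent drifting scores, the breach probability exceeds $\alpha$ by at most $\alpha/n_{\rm eff}$ plus twice a weighted Kolmogorov distance. For general bounded monotone losses the weight $\kappa$ can fail, but the correction needed under exchangeability is still of order $1/n_{\rm eff}$. The same argument bounds the risk of weighted calibration on $\beta$-mixing series without thinning.

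**Keywords:** conformal risk control; value-at-risk; effective sample size; weighted quantile; Lorden's inequality; regime drift; mixing sequences

**MSC:** 62G15; 60K05; 60E15; 91G70

## 1. Introduction

A value-at-risk forecast at the 97.5% level rests on a handful of tail observations, and fewer remain once old data are discounted. Conformal calibration protects such a forecast by adding a fictitious test observation that incurs the worst possible loss. The weight of that observation takes a visible share of the risk budget. If it is too large, the forecast is needlessly high or even infinite.

The established theory gives the test point at least the largest calibration weight [1–3]. The value-at-risk and expected-shortfall controller of Ye et al. [4] does not. Its Equation (6) assigns weight one to the test point and up to $1+\eta$ to days in the current regime, with $\eta=2$ in its experiments. Theorem 3 of [4] asserts the usual guarantee for these weights, and Section 6 below shows that it can fail for independent and identically distributed data. This raises a question that the usual convention hides: *how light can the test point be?*

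The answer is the size-biased mean $\kappa=\sum w_i^2/\sum w_i$ of the calibration weights. It never exceeds the maximum, is about half of it for slow exponential decay, and can be smaller by a factor of order $\sqrt n$. The contributions are three:

1. **An exact guarantee and a converse.** For exchangeable scores and fixed weights, test weight $\kappa$ controls the breach probability at every level and sample size (Theorems 1 and 2). For every weight vector, the least test weight that does so lies between $2\kappa/5$ and $\kappa$ (Proposition 1).
2. **Robustness to drift.** For independent scores, a margin of $1/n_{\rm eff}$ controls the breach probability up to twice a weighted one-sided Kolmogorov distance (Theorem 3).
3. **General losses and dependence.** For bounded monotone losses, $\kappa$ itself can fail (Proposition 2). Under exchangeability, a deterministic margin of $5/n_{\rm eff}$ suffices, as does a random margin with mean $1/n_{\rm eff}$, both in units of the loss bound. Theorem 4 proves this with explicit slack for arbitrary joint laws, and Corollary 1 treats $\beta$-mixing series.

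The following sections review earlier work, fix the setting, prove the results and give exact illustrations.

## 2. Related Work

### 2.1. Weighted Conformal Prediction and Risk Control

With $n$ equal weights and exchangeable, distinct scores, split conformal prediction has miscoverage between $\alpha-1/(n+1)$ and $\alpha$ [5,6]. Barber et al. [1] (Theorems 2 and 3) allow fixed weights dominated by the test weight. At best, their result replaces $n$ by $\sum w_i/\max w_i$, and it adds total-variation terms beyond exchangeability. Farinhas et al. [2] extend the upper bound to the monotone losses of conformal risk control [7] under the same restriction. The restriction also appears in [3] (Theorem 7.13).

Kish's effective sample size [8] enters recent regime-weighted methods as a measure of variance, while their finite-sample correction still dominates the largest weight [9,10]. Opoku and Banahene [10] note that this correction lies between $1/n_{\rm eff}$ and $n_{\rm eff}^{-1/2}$. We show that the lower end is enough under exchangeability.

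### 2.2. Renewal Inequalities

Lorden [11] bounded the expected overshoot of a random walk with non-negative steps by the size-biased mean step. Carlsson and Nerman [12] derived this bound from subadditivity of the renewal function and two equilibrium variables, and our proof of Theorem 3 borrows their argument. Neyman [13] developed asymptotic renewal theory for sampling without replacement. We know of no earlier form of the finite-sample inequality in Theorem 1.

### 2.3. Weak Dependence

For equal weights and stationary $\beta$-mixing data, Barber and Pananjady [14] bound the coverage loss by a quantity of order $\min_q\{q/n+\beta(q)\}$ and give a matching lower bound. We use their idea of deleting a block of neighbours. The mixing bound of [4] applies to a thinned calibration set and pays one mixing coefficient per retained point.

### 2.4. Research Gap and Novelty

Table 1 records the provenance of each result.

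**Table 1.** Closest earlier results and what is added here.

| Result | Closest earlier work | Addition |
|---|---|---|
| Theorem 1 | Lorden's inequality [11] | sharp version without replacement |
| Theorem 2, Proposition 1 | test weight $\max w_i$ [1] | test weight $\kappa$, optimal up to a factor $5/2$ |
| Theorem 3 | drift bound of [1]; method of [12] | margin $1/n_{\rm eff}$; subadditivity under drift |
| Theorem 4 | weighted risk control [2] | margin of order $1/n_{\rm eff}$ |
| Corollary 1 | equal weights [14]; thinning [4] | any fixed weights and monotone losses, no thinning |

## 3. Preliminaries and Assumptions

### 3.1. Weights and Losses

Let $Z_1,\dots,Z_n$ be calibration observations with weights $w_1,\dots,w_n$, and let $Z_\star$ be the test observation.

**Definition 1** (Kish weight). *Set*
$$S=\sum_i w_i,\qquad p_i=\frac{w_i}{S},\qquad \kappa=\frac{\sum_i w_i^2}{S},\qquad n_{\rm eff}=\frac S\kappa,\qquad s=\frac1{n_{\rm eff}}=\sum_i p_i^2 .$$
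*For a set $N$ of indices, write $p(N)=\sum_{j\in N}p_j$.*

**Definition 2** (Breach loss). *Given real scores $V_i=V(Z_i)$ and $V_\star=V(Z_\star)$, the breach loss is $\ell_\lambda(Z_i)=\mathbf 1\{V_i>\lambda\}$, with bound $B=1$.*

For value-at-risk, the score is the realised loss minus the forecast, divided by a scale. For prediction sets, it is any nonconformity score and a breach is a miscoverage. With the breach loss we let $\lambda$ range over $\mathbb R$. Restricting it to $\lambda\ge0$ preserves all upper bounds.

### 3.2. Dependence

**Definition 3** ($\beta$-mixing). *For a process $(Z_t)$, let $\beta(q)$ be the supremum over $t$ of the total-variation distance between the joint law of $(Z_j)_{j\le t}$ and $(Z_j)_{j\ge t+q}$ and the product of their two laws.*

### 3.3. Assumptions

Both conditions below hold throughout.

**Assumption 1** (Fixed weights). *The weights are positive and deterministic.*

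**Assumption 2** (Loss regularity). *The loss $\ell_\lambda(z)\in[0,B]$ is measurable in $z$, non-increasing and right-continuous in $\lambda\ge0$, and tends to $\ell_\infty(z)=0$ as $\lambda\to\infty$.*

The tail-severity loss of [4] satisfies Assumption 2. If the weights are functions of regime labels, the results apply conditionally on the labels, provided their hypotheses hold for the conditional law.

## 4. Methodology

For an empirical budget $x$, define
$$\widehat\lambda(x)=\inf\Big\{\lambda:\ \sum_i p_i\,\ell_\lambda(Z_i)\le x\Big\},\qquad \inf\emptyset=\infty .$$
Weighted conformal risk control with target $\alpha\in(0,B)$ and test weight $v\ge0$ selects
$$\widehat\lambda_v=\inf\Big\{\lambda:\ \sum_i w_i\ell_\lambda(Z_i)+vB\le\alpha(S+v)\Big\}=\widehat\lambda\Big(\alpha-(B-\alpha)\frac vS\Big).\tag{1}$$
The standard choice is $v=\max_iw_i$, and we study $v=\kappa$. For the breach loss, $\widehat\lambda_\kappa$ is the weighted empirical quantile of the scores at level $(1-\alpha)(1+1/n_{\rm eff})$. It is infinite when that level exceeds one.

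## 5. Theoretical Analysis

We first reduce the breach probability to a question about random orderings and answer that question. We then treat drift, general losses and dependence.

### 5.1. An Inequality for Random Orderings

Order the symbols $1,\dots,n,\star$ uniformly at random, and let $T$ be the total weight of the indices that precede $\star$. Reversing the order shows that $T$ and $S-T$ have the same law.

**Lemma 1** (Reduction). *For the breach loss and any real $x$, the event $V_\star>\widehat\lambda(x)$ equals the event $\sum_ip_i\mathbf 1\{V_i\ge V_\star\}\le x$. If the $n+1$ scores are exchangeable, its probability is at most $\mathbb P(T\le xS)$, with equality if the scores are almost surely distinct.*

**Proof.** The first event occurs exactly when some $\lambda<V_\star$ is feasible. The non-increasing step function $\lambda\mapsto\sum_ip_i\mathbf 1\{V_i>\lambda\}$ equals $\sum_ip_i\mathbf 1\{V_i\ge V_\star\}$ just to the left of $V_\star$, which gives the equivalence. Now sort exchangeable scores in decreasing order, breaking ties at random. The ordering is uniform and $T\le\sum_iw_i\mathbf 1\{V_i\ge V_\star\}$, with equality when there are no ties. □

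**Theorem 1** (Finite-population Lorden inequality). *For all positive weights and $0\le t\le S$,*
$$\frac{t}{S+\kappa}\le\mathbb P(T<t)\le\mathbb P(T\le t)\le\frac{t+\kappa}{S+\kappa}.\tag{2}$$
*Both outer bounds are attained when the weights are equal and $t$ is a multiple of their common value.*

**Proof.** We show by induction on $n$ that
$$\mathbb P(T>t)\ge\frac{S-t}{S+\kappa}\qquad\text{for all }t\ge0.\tag{3}$$
This is the upper bound in (2). Applied at $S-t$, it gives the lower bound by the symmetry of $T$.

Inequality (3) is trivial for $t\ge S$. For $n=1$ and $t<S$, the left side is $1/2$ and $\kappa=S$, so it holds. Let $n\ge2$ and scale the weights so that $S=1$. Then $\kappa=s<1$. Fix $0\le t<1$ and write $g=(1-t)/(1+s)$ for the right side of (3).

*Two identities.* Delete index $i$, and let $T_i$ be the resulting version of $T$. The remaining weights have total $1-w_i$. This total plus their Kish weight is
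$$A_i=1-w_i+\frac{s-w_i^2}{1-w_i}=\frac{e_i}{1-w_i},\qquad\text{where } e_i=1+s-2w_i>0 .$$
Since $\sum_iw_ie_i=1-s$, Jensen's inequality gives
$$J:=(1-s)\sum_i\frac{w_i}{e_i}-1\ \ge\ 0 .$$
Direct substitution shows that
$$\frac{1+s}{A_i}=1+\frac{(1-s)w_i}{e_i},\qquad \frac1{A_i}=\frac12+\frac{1-s}{2e_i}.$$
Summing the first relation, and summing the second against $w_i$, we obtain
$$\sum_i\frac1{A_i}=\frac{n+1+J}{1+s},\qquad \sum_i\frac{w_i}{A_i}=1+\frac J2 .\tag{4}$$
The induction hypothesis states that $\mathbb P(T_i>u)\ge(1-w_i-u)/A_i$ for all $u\ge0$.

*Case 1: $g\ge1/2$.* Condition on the last symbol. If it is $\star$, then $T=1>t$. If it is $i$, then $T$ has the law of $T_i$. By (4),
$$(n+1)\,\mathbb P(T>t)\ge1+\sum_i\frac{1-w_i-t}{A_i}=(n+1)g+J\Big(g-\frac12\Big)\ge(n+1)g .$$

*Case 2: $g<1/2$ and some $w_i>t$.* Index $i$ precedes $\star$ with probability $1/2$, so $\mathbb P(T>t)\ge1/2>g$.

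*Case 3: every $w_i\le t$.* Condition on the first symbol. If it is $i$, then $T$ has the law of $w_i+T_i$. The induction hypothesis applies at $u=t-w_i\ge0$ and gives
$$(n+1)\,\mathbb P(T>t)=\sum_i\mathbb P(T_i>t-w_i)\ge\sum_i\frac{1-t}{A_i}=(n+1+J)\,g\ge(n+1)g .$$

The three cases are exhaustive, so (3) holds. With unit weights, $T$ is uniform on $\{0,\dots,n\}$ and $\kappa=1$, which gives the equality statement. □

The expected number of partial sums at most $t$ in a random permutation of the weights, counting the empty sum, is $(n+1)\mathbb P(T\le t)$. Theorem 1 bounds it by $(n+1)(t+\kappa)/(S+\kappa)$. For a large sample from a step law $W$ with finite variance, this expression tends to Lorden's bound $(t+\mathbb EW^2/\mathbb EW)/\mathbb EW$ on the renewal function.

### 5.2. Finite-Sample Control Under Exchangeability

**Theorem 2** (The Kish weight suffices). *Let $V_1,\dots,V_n,V_\star$ be exchangeable and $\alpha\in(0,1)$. Then $\mathbb P(V_\star>\widehat\lambda_v)\le\alpha$ for every $v\ge\kappa$. If the scores are almost surely distinct, then*
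$$\alpha-\frac1{n_{\rm eff}+1}\le\mathbb P(V_\star>\widehat\lambda_\kappa)\le\alpha .$$

**Proof.** Since $\widehat\lambda_v$ is non-decreasing in $v$, it is enough to take $v=\kappa$. The budget in (1) is then $x=\alpha-(1-\alpha)s$. If $x<0$, no breach occurs and the claimed lower bound is negative. Otherwise, Lemma 1 and Theorem 1 give the upper bound $(x+s)/(1+s)=\alpha$. For distinct scores they also give the lower bound $x/(1+s)=\alpha-s/(1+s)$. □

Only exchangeability of the scores is used, so the theorem also covers full conformal prediction with a symmetric algorithm. The next result shows that $\kappa$ has the right order for each individual weight vector.

**Proposition 1** (Necessity). *Fix any weights, and let the scores be independent with a common continuous law.*

*(a) If $\mathbb P(V_\star>\widehat\lambda_v)\le\alpha$ for all $\alpha\in(0,1)$, then $v\ge2\kappa/(5-2s)>2\kappa/5$. For equal weights, $v\ge\kappa$.*

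*(b) If $\mathbb P(V_\star>\widehat\lambda(x))\le x+e$ for all $x\in(0,1/2)$, then $e\ge1/(3n_{\rm eff})$.*

**Proof.** Take $S=1$ and suppose that $\mathbb P(T\le x)\le ax+e$ on $(0,1/2)$. For $i\ne j$, the symbols $i,\star,j$ appear in that order with probability $1/6$. Hence $\mathbb E[T(1-T)]=(1-s)/6$. By symmetry, $Y=\min(T,1-T)$ satisfies $\mathbb P(Y\le x)\le2(ax+e)$. Therefore
$$\frac{1-s}6=\mathbb E[Y(1-Y)]=\int_0^{1/2}(1-2x)\,\mathbb P(Y>x)\,dx\ge\frac14-\frac a{12}-\frac e2 ,$$
that is, $a+6e\ge1+2s$.

By Lemma 1, taking $a=1$ proves (b). The hypothesis of (a) allows $a=1/(1+v)$ and $e=v/(1+v)$, which gives $v(5-2s)\ge2s$. For equal weights, letting $x\downarrow0$ gives $1/(n+1)\le v/(1+v)$, so $v\ge1/n=\kappa$. □

### 5.3. Finite-Sample Robustness Under Drift

Weights are used because the score law may change. We measure the change by the one-sided Kolmogorov distance
$$d_i=\sup_y\{\mathbb P(V_\star\ge y)-\mathbb P(V_i\ge y)\}.$$
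It is non-negative and at most the total-variation distance between the two laws.

Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$, and say that index $i$ *arrives* at time $U_i+d_i$. Define
$$X(u)=\sum_ip_i\mathbf 1\{U_i+d_i\le u\},\qquad \tau_x=1\wedge\inf\{u\ge0:X(u)>x\},$$
$$F(x)=\mathbb E\tau_x=\int_0^1\mathbb P(X(u)\le x)\,du .$$

**Lemma 2** (Subadditivity). *For all real $x$ and $y$, $F(x+y)\le F(x)+F(y)$.*

**Proof.** The function $F$ is non-negative and non-decreasing, so we may assume $x,y\ge0$. Put $\tau=\tau_x$, and let $R$ be the set of indices arriving after $\tau$.

*Reflection.* For a fixed set $R_0$, let $\sigma$ be the version of $\tau_x$ computed from the indices outside $R_0$. Then $R=R_0$ exactly when all those indices arrive by time $\sigma$ and all indices in $R_0$ arrive later. In that case $\tau=\sigma$.

Consequently, given $R$ and $(U_i)_{i\notin R}$, the variables $(U_i)_{i\in R}$ are independent and uniform on $(a_i,1)$, where $a_i=(\tau-d_i)_+$. Set $U_i'=1+a_i-U_i$ for $i\in R$ and $U_i'=U_i$ otherwise. The vector $U'$ has the law of $U$, and it has the same $\tau$ and $R$. The vector $U^*=(1-U_i)_i$ also has the law of $U$. Mark the objects built from these two vectors with a prime and an asterisk.

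*Comparison.* Suppose $\tau+\tau_y^*<1$. Then $X'(\tau)>x$ and $X^*(\tau^*_y)>y$. Any index counted in $X^*(\tau_y^*)$ satisfies $1-U_i+d_i\le\tau_y^*<1-\tau$, so it belongs to $R$. Its arrival time under $U'$ is
$$1-U_i+\max(\tau,d_i)\in(\tau,\ \tau+\tau_y^*].$$
Thus $X'(\tau+\tau_y^*)>x+y$, and so $\tau'_{x+y}\le\tau+\tau_y^*$. The last inequality is trivial when $\tau+\tau^*_y\ge1$. Taking expectations proves the lemma. □

**Theorem 3** (Independent drifting scores). *Let $V_1,\dots,V_n,V_\star$ be independent, and put $D=\sum_ip_id_i$. For every $x\ge0$,*
$$\mathbb P\big(V_\star>\widehat\lambda(x)\big)\le x+\frac1{n_{\rm eff}}+2D .$$
*In particular, the breach probability is at most $\alpha+2D$ for $\widehat\lambda(\alpha-1/n_{\rm eff})$, and at most $\alpha+\alpha/n_{\rm eff}+2D$ for $\widehat\lambda_\kappa$.*

**Proof.** *Step 1 (coupling).* Realise each score from its own uniform variable through the upper quantile function, so that $V_i\ge y$ if and only if $U_i\le\mathbb P(V_i\ge y)$, and likewise for $V_\star$ and $U_\star$. Suppose $U_i+d_i\le U_\star$, and let $y$ be the realised value of $V_\star$. Then
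$$U_i\le\mathbb P(V_\star\ge y)-d_i\le\mathbb P(V_i\ge y),$$
so $V_i\ge V_\star$. By Lemma 1, the breach probability is at most $\mathbb P(X(U_\star)\le x)=F(x)$.

*Step 2 (an averaged bound).* Let $X_{-i}$ be $X$ with index $i$ omitted, and put $L_i=X_{-i}(U_i+d_i)$. The intervals $[L_i,L_i+p_i)$ are almost surely disjoint subsets of $[0,\infty)$. Hence, for $z\ge0$,
$$\sum_i\int_0^{p_i}\mathbb P(L_i\le z-y)\,dy\le z .$$
Since $X_{-i}\le X$ and $X_{-i}$ is independent of $U_i$,
$$\mathbb P(L_i\le z-y)\ge\int_{d_i}^1\mathbb P(X(u)\le z-y)\,du\ge F(z-y)-d_i .$$
Let $Y$ have density $\sum_i\mathbf 1\{0<y<p_i\}$, so that $\mathbb EY=s/2$. The two displays give $\mathbb EF(z-Y)\le z+D$ for all $z\ge0$.

*Step 3 (the Carlsson–Nerman argument).* Let $Y'$ be an independent copy of $Y$. Apply Lemma 2, and then Step 2 conditionally in each term:
$$F(x)\le\mathbb EF(x+Y'-Y)+\mathbb EF(Y-Y')\le\Big(x+\frac s2+D\Big)+\Big(\frac s2+D\Big).$$
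The two special cases take $x=\alpha-s$ and $x=\alpha-(1-\alpha)s$. No breach occurs if that budget is negative. □

For independent data, the bound of [1] uses the budget $\alpha-(1-\alpha)\max_ip_i$ and pays $2\sum_iw_i\,d_{\rm TV}(Z_i,Z_\star)/(S+\max_iw_i)$. Theorem 3 has the same leading drift constant and uses a weaker distance. Its budget $\alpha-1/n_{\rm eff}$ is larger whenever $\kappa<(1-\alpha)\max_iw_i$.

### 5.4. General Bounded Monotone Losses

For equal weights, conformal risk control uses the same correction as conformal prediction. That agreement does not survive at the Kish weight.

**Proposition 2** (Failure for a severity loss). *For $w=(2,1)$, $B=1$ and $\alpha=4/7$, there are exchangeable losses satisfying Assumption 2 with $\mathbb E\,\ell_{\widehat\lambda_\kappa}(Z_\star)=23/40>\alpha$.*

**Proof.** Assign the three curves
$$f(\lambda)=\min\{1,(6-5\lambda)_+\},\qquad h(\lambda)=(1-\lambda/2)_+,\qquad 0$$
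to $(Z_1,Z_2,Z_\star)$ in uniformly random order. Here $\kappa=5/3$, so (1) selects the least $\lambda\ge0$ with $2\ell_\lambda(Z_1)+\ell_\lambda(Z_2)\le1$.

The orders $(0,f,h)$, $(0,h,f)$, $(h,0,f)$ and $(f,0,h)$ select $\lambda=0,\ 0,\ 1$ and $11/10$. Their test losses are $1,\ 1,\ 1$ and $9/20$. The other two orders have test loss zero. The mean is $23/40$. □

All three curves are clipped severities of the form used in [4]. The order $1/n_{\rm eff}$ nevertheless remains correct, as we now show.

**Lemma 3** (Two-sided shifts). *Let $m:\mathbb R\to[0,1]$ be non-decreasing and $c(x)=\min\{1,x_+\}$. Let $\Pi\ge0$ be a random variable with finite mean $\mu>0$, and let $\delta\ge0$. Suppose that, for all real $x$,*
$$\mathbb E\,m(x-\Pi)\le c(x)+\delta,\qquad \mathbb E\,m(x+\Pi)\ge c(x)-\delta .\tag{5}$$
*Then $e:=\sup_x|m(x)-c(x)|\le5(\mu+\delta)$.*

**Proof.** For $q\ge0$, put $\theta(q)=\mathbb P(\Pi>q)$ and $G(q)=q+\mathbb E(\Pi-q)_+$.

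Apply the first inequality of (5) at $x+q$. On $\{\Pi\le q\}$ we have $m(x+q-\Pi)\ge m(x)$. On $\{\Pi>q\}$ we have $m(x+q-\Pi)\ge c(x)-(\Pi-q)-e$, because $c$ is 1-Lipschitz. Since $c(x+q)\le c(x)+q$,
$$(1-\theta(q))\,(m(x)-c(x))\le G(q)+\theta(q)e+\delta .$$
The second inequality of (5), applied at $x-q$, gives the same bound for $c(x)-m(x)$. Hence
$$(1-2\theta(q))\,e\le G(q)+\delta.\tag{6}$$

We claim that some $q\in[0,5\mu]$ satisfies $G(q)\le5\mu(1-2\theta(q))$. The function $G$ is absolutely continuous, with $G(0)=\mu$ and $G'=1-\theta$ almost everywhere. If the claim failed, then $10\mu G'<G+5\mu$ almost everywhere on $[0,5\mu]$. Integration would give
$$G(5\mu)+5\mu\le6\mu\exp(1/2)<10\mu ,$$
contradicting $G(5\mu)\ge5\mu$.

For such a $q$, the bound $G(q)\ge\mu$ gives $1-2\theta(q)\ge1/5$. Dividing (6) by $1-2\theta(q)$ completes the proof. □

For each $i$, fix a set $N_i\subseteq\{1,\dots,n\}$ containing $i$. Let $Z_{-N_i}$ be the calibration data outside it, and define
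$$\pi_i=p(N_i),\qquad \delta_i=d_{\rm TV}\big((Z_{-N_i},Z_i),\,(Z_{-N_i},Z_\star)\big),\qquad \bar\pi=\sum_ip_i\pi_i,\qquad \bar\delta=\sum_ip_i\delta_i ,$$
where $d_{\rm TV}$ compares laws. The choice $N_i=\{i\}$ gives $\bar\pi=1/n_{\rm eff}$. In that case $\delta_i$ is at most the swap distance of [1,2], and it vanishes under exchangeability.

**Theorem 4** (Arbitrary joint laws). *Under Assumptions 1 and 2, the following hold.*

*(a) For all $x\ge0$, $\ \mathbb E\,\ell_{\widehat\lambda(x)}(Z_\star)\le x+5B(\bar\pi+\bar\delta)$.*

*(b) If $K$ is independent of the data and $\mathbb P(K=i)=p_i$, then $\mathbb E\,\ell_{\widehat\lambda(\alpha-B\pi_K)}(Z_\star)\le\alpha+B\bar\delta$.*

**Proof.** Scale the loss so that $B=1$.

*Step 1 (filling in the jumps).* Order the pairs $\xi=(\lambda,\vartheta)\in[0,\infty)\times[0,1]$ lexicographically, and adjoin a top element $\infty$ with zero loss. Define
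$$\ell_\xi=(1-\vartheta)\,\ell_{\lambda-}+\vartheta\,\ell_\lambda,\qquad \ell_{0-}:=1 .$$
This loss is non-increasing in $\xi$. Put
$$R(\xi)=\sum_jp_j\ell_\xi(Z_j),\qquad R_i(\xi)=\sum_{j\notin N_i}p_j\ell_\xi(Z_j).$$
For $x>0$, let $\xi(x)$ and $\xi_i(x)$ be the least points at which $R$ and $R_i$, respectively, are at most $x$. They exist by right-continuity in $\lambda$ and continuity in $\vartheta$. They are measurable because each coordinate is an infimum over rationals. For $x\le0$, set both to $\infty$.

For $0<x<1$, the first coordinate of $\xi(x)$ is $\widehat\lambda(x)$, and $R$ is at least $x$ at the start of that segment. Continuity along the segment gives $R(\xi(x))=x$. Including the trivial ranges, $R(\xi(x))=c(x)$ for every real $x$.

Define the non-decreasing function $m(x)=\mathbb E\,\ell_{\xi(x)}(Z_\star)$. For every real $x$ and every $\varepsilon>0$,
$$\mathbb E\,\ell_{\widehat\lambda(x)}(Z_\star)\le m(x+\varepsilon).\tag{7}$$

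*Step 2 (deleting a neighbourhood).* Since $R_i\le R\le R_i+\pi_i$, we have
$$\xi(x+\pi_i)\le\xi_i(x)\le\xi(x)\qquad\text{for all }x .$$
The point $\xi_i(x)$ is a function of $Z_{-N_i}$. Replacing $Z_i$ by $Z_\star$ therefore changes the expected loss at that point by at most $\delta_i$. It follows that
$$\mathbb E\,\ell_{\xi(x)}(Z_i)\ge\mathbb E\,\ell_{\xi_i(x-\pi_i)}(Z_i)\ge\mathbb E\,\ell_{\xi_i(x-\pi_i)}(Z_\star)-\delta_i\ge m(x-\pi_i)-\delta_i ,$$
$$\mathbb E\,\ell_{\xi(x)}(Z_i)\le\mathbb E\,\ell_{\xi_i(x)}(Z_i)\le\mathbb E\,\ell_{\xi_i(x)}(Z_\star)+\delta_i\le m(x+\pi_i)+\delta_i .$$

*Step 3 (averaging).* Multiply by $p_i$, sum over $i$, and use $R(\xi(x))=c(x)$. This gives (5) with $\Pi=\pi_K$, $\mu=\bar\pi$ and $\delta=\bar\delta$. Lemma 3 and (7) prove (a) as $\varepsilon\downarrow0$. The first inequality of (5) at $\alpha+\varepsilon$, together with (7), proves (b). □

Under exchangeability, part (a) shows that the margin $5B/n_{\rm eff}$ is always sufficient. Proposition 1(b) shows that no margin below $B/(3n_{\rm eff})$ works for all losses and levels, whatever the weights. Part (b) attains the mean margin $B/n_{\rm eff}$ by randomising. A weighted random index also appears in [1], where it serves to handle non-symmetric algorithms.

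### 5.5. Dense Calibration Under Mixing

**Corollary 1** (No thinning). *Let $Z_1,\dots,Z_n$ be consecutive terms of a process with coefficients $\beta(q)$, and let $Z_\star$ be its value at time $t_\star>n$. Write $P_i$ and $P_\star$ for the marginal laws. For any integer $q\ge1$, let $N_\star=\{j\le n:t_\star-j<q\}$. Then, for every test weight $v\ge0$,*
$$\mathbb E\,\ell_{\widehat\lambda_v}(Z_\star)\le\alpha+5B\Big\{\frac{2q-1}{n_{\rm eff}}+p(N_\star)+4\beta(q)+\sum_ip_i\,d_{\rm TV}(P_i,P_\star)\Big\}.$$

**Proof.** Take $N_i=\{j\le n:|j-i|<q\}\cup N_\star$. The inequality $p_ip_j\le(p_i^2+p_j^2)/2$ gives $\bar\pi\le(2q-1)s+p(N_\star)$.

Split $Z_{-N_i}$ into its parts before and after time $i$. Two applications of Definition 3 make these parts and $Z_i$ mutually independent, at total-variation cost $2\beta(q)$. A third restores the joint law of the two parts. Thus the law of $(Z_{-N_i},Z_i)$ is within $3\beta(q)$ of the product of its two marginals.

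Similarly, the law of $(Z_{-N_i},Z_\star)$ is within $\beta(q)$ of the product of its marginals. Hence $\delta_i\le4\beta(q)+d_{\rm TV}(P_i,P_\star)$. Since $\widehat\lambda_v\ge\widehat\lambda(\alpha)$, Theorem 4(a) applies. □

A purge gap $t_\star-n\ge q$ removes the term $p(N_\star)$. For equal weights and stationary data, the bound has the order found in [14], with larger constants. It also supplies a guarantee for the dense controller of [4] whose mixing term does not grow with the number of calibration points.

## 6. Exact Numerical Illustrations

### 6.1. Regime-Boosted Weights

Take the weights of [4] with its half-life of 250 days, boost $\eta=2$ and test weight $v=1$. Use the 13 days before the test day, all in the test regime, and set $\alpha=1/8$. Let the scores be positive, independent and identically distributed with a continuous law.

Every calibration weight lies in $[2.89,3]$, and the threshold $\alpha(S+1)-1$ lies in $[3.8,4]$. A breach therefore occurs exactly when at most one calibration score exceeds the test score. This has probability $2/14=1/7>\alpha$, although every swap distance is zero. Theorem 3 of [4] thus needs a condition on the test weight.

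For the breach loss and exchangeable scores, Theorem 2 provides one: test weight one is valid whenever $\sum_iw_i^2\le\sum_iw_i$. This condition allows individual weights well above one.

### 6.2. Exponential Decay

For the weights $w_j=\rho^j$ of age-weighted historical simulation [15], the long-window limits are $S/\max_jw_j=1/(1-\rho)$ and $n_{\rm eff}=(1+\rho)/(1-\rho)$. Table 2 compares the resulting guarantees.

**Table 2.** Guaranteed range of the breach probability at $\alpha=2.5\%$ for exchangeable, distinct scores, in the long-window limit.

| $\rho$ | $n_{\rm eff}$ | Test weight $\max_jw_j$ [1] | Test weight $\kappa$ |
|---|---|---|---|
| 0.97 | 65.7 | forecast is infinite | 1.00% to 2.50% |
| 0.98 | 99 | 0.54% to 2.50% | 1.50% to 2.50% |
| 0.99 | 199 | 1.51% to 2.50% | 2.00% to 2.50% |

The gain grows when a few weights stand out. If one weight is $\sqrt n$ and the others are one, the standard test weight is $\sqrt n$, whereas $\kappa<2$.

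## 7. Discussion

The exact guarantee for test weight $\kappa$ concerns the breach loss and exchangeable scores. Under independent drift we prove it only up to the drift term and an additional $\alpha/n_{\rm eff}$. A slightly larger margin removes the latter. Under serial dependence the bounds carry explicit constants that we do not claim are sharp.

For general losses, the best deterministic constant in front of $B/n_{\rm eff}$ remains open. The constant 5 improves on the standard margin only when the largest weight exceeds roughly $5\kappa$. For milder weights, the improvement comes from the randomised rule of Theorem 4(b).

All probabilities average over the calibration data. Weights that depend on the scores, and likelihood-ratio weights under covariate shift, are outside the scope of the results. The illustrations are exact calculations and involve no market data.

## 8. Conclusions

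With fixed weights and exchangeable scores, the test point need not be the heaviest point. The size-biased mean weight suffices, and no weight vector allows less than two fifths of it at all levels. The split conformal guarantee therefore holds verbatim with Kish's effective sample size. Up to the stated constants and slack terms, the same quantity governs the correction under drift, for bounded monotone losses and on mixing series.
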